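\documentclass[reqno,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\newcommand\bu{\boldsymbol{u}}
\newcommand\bn{\boldsymbol{n}}
\newcommand\C{\mathbb{C}}
\newcommand\T{\mathbb{T}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cN{\mathcal{N}}
\newcommand\cP{\mathcal{P}}
\newcommand\cU{\mathcal{U}}
\newcommand\dd{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand\dist{\operatorname{dist}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\title{Rate control of analytic fronts and suppression of viscous fingering for sharp-interface immiscible flow in porous media}
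\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the planar sharp-interface (Muskat) model of water flooding in a homogeneous medium without capillarity, which is ill-posed when water displaces a more viscous oil. For any two positive viscosities, we prove that every motion of an analytic closed front separating two given points can be followed arbitrarily closely by prescribing the rates of finitely many reversible wells near those points. The number of wells and the rates depend on the accuracy. In particular, almost all the oil can be recovered before breakthrough. If the viscosities differ, oscillating rates can also damp perturbations, without feedback. In the whole plane, an explicit rotating dipole and a rotating uniform stream make the radial flood global in time and asymptotically stable under small analytic perturbations of equal area. In a bounded reservoir, one schedule steers all fronts of equal area in a fixed analytic neighbourhood to within any given accuracy. This last property fails for equal viscosities and in both one-phase limits.
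\end{abstract}

\section{Introduction}

\paragraph{Scope.}
The efficiency of a water flood is decided by the shape of the oil-water front. When water is the less viscous fluid the front is unstable \cite{st58}, and fingers reach the production wells while much of the oil is still in place. Kumar, Ruiz-Baier and Sandilya \cite{krs} analyse numerical schemes for minimising the remaining oil through the rate of one pair of wells, with the manipulation of the front as the underlying aim. We ask what such manipulation can achieve in principle. Can well rates dictate the course of the front, and can they defeat the instability?

We consider the limit in which the instability is most severe: the front is sharp and there is no capillarity. This is the two-phase Muskat problem. Perturbations grow at a rate proportional to their wavenumber, and the problem is ill-posed in Sobolev spaces \cite{sch04}. For general analytic data in the unstable regime, classical solutions are known only for short times, while unstable Sobolev data admit infinitely many mixing solutions \cite{lm26}. The rate of a single pair of wells is of no use here, since it changes only the speed at which one family of fronts is traversed. We show that several wells in each of the two well regions are enough to answer both questions positively for analytic fronts.

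\paragraph{Rate control and viscous fingering.}
The partition of flow among wells has been used to optimise fronts in model geometries \cite{sy00,fy06} and in adjoint-based simulation \cite{jansen11}. Time-dependent injection, including sinusoidal injection, is known to reduce fingering \cite{dias12,arun20}. These strategies act through surface tension. Others alter the geometry of a Hele-Shaw cell, rotate it or shear it (see \cite{mmm19,liu26}). The evidence for them consists of linear analysis, simulations and experiments.

Our results concern the nonlinear problem, with water and oil viscosities $\mu_w,\mu_o>0$.
\begin{enumerate}
\item Any motion of an analytic front that separates two given points can be followed arbitrarily closely, using finitely many wells near those points (Theorem~\ref{thm:track}). The oil remaining before breakthrough can therefore be made arbitrarily small (Corollary~\ref{cor:sweep}).
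\item For every finite adverse viscosity ratio, two explicit rotating fields stabilise the radial flood in the whole plane. Nearly circular analytic fronts remain nearly circular for all time, and any two of equal area approach each other (Theorem~\ref{thm:radial}).
\item If $\mu_w\ne\mu_o$, the tracking in the first item can be achieved, after an arbitrarily short transient, for all initial fronts of equal area in an analytic neighbourhood that does not depend on the accuracy (Theorem~\ref{thm:robust}). Conservation laws forbid this when $\mu_w\mu_o(\mu_o-\mu_w)=0$.
\end{enumerate}
The medium is planar and homogeneous throughout. Rates take both signs, so the wells in the oil return some of the oil that they produce. We give no bound on the rates or on the number of wells, and make no claim under the box constraints of \cite{krs}.

The closest earlier work is that of Akinyemi, Savina and Nepomnyashchy \cite{asn16}, who use the Schwarz function to choose line sources on both sides of the interface that keep it in a family of algebraic curves (see also \cite{howison00,crowdy06}). For the Euler equations, Glass and Horsin \cite{gh10} steer a curve by constructing a reference flow and moving its singularities away with Runge's theorem. We use both ideas, but they do not suffice, because the error of the Runge approximation is subject to the ill-posedness. The additional observation is that the loss of analyticity can be reduced to one scalar, which depends on the path and is cancelled by a small travelling wave on the front.

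Continuation to a moving complex domain goes back to \cite{tanveer93,sch04,ccfg13}. The transport of perturbations of a circle by M\"obius maps appears, for a different model, in \cite{mes05}. The averaging that we use is classical \cite{svm07}.

\paragraph{Outline.}
Section~\ref{sec:model} contains the model and its complex form. In Section~\ref{sec:ode} we reduce it to an ordinary differential equation in a Banach space. Section~\ref{sec:track} treats tracking and Section~\ref{sec:radial} the radial flood. Section~\ref{sec:robust} combines the two.

\section{Governing equations}\label{sec:model}
Let $\Omega\subset\C=\mathbb{R}^2$ be a bounded, smooth, simply connected reservoir with unit porosity and permeability. A \emph{front} is a positively oriented, regular analytic Jordan curve $\Gamma\subset\Omega$. Its interior $D$ contains water, where $\mu=\mu_w$, and its exterior contains oil, where $\mu=\mu_o$. The Darcy velocity $\bu$, the pressure $p$ and the normal speed $V$ of the front satisfy
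\begin{equation}\label{model}
\begin{aligned}
\mu\bu=-\nabla p,\qquad \nabla\cdot\bu&=\textstyle\sum_j q_j(t)\delta_{y_j} &&\text{in }\Omega\setminus\Gamma(t),\\
\jump{p}=\jump{\bu\cdot\bn}=0,\qquad V&=\bu\cdot\bn &&\text{on }\Gamma(t),\\
\bu\cdot\bn&=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
This corresponds to the state system of \cite{krs} with no capillary pressure and a saturation taking only the values $0$ and $1$. The terminal part of their cost is then proportional to $|\Omega\setminus D(T)|$. We write
\[
a=\frac{\mu_w}{\mu_w+\mu_o},\qquad b=\frac{\mu_o}{\mu_w+\mu_o},\qquad A=b-a,
\]
so that $2a=1-A$ and $2b=1+A$. The adverse case is $A>0$.

We fix distinct points $x_0,x_1\in\Omega$ and arbitrary neighbourhoods $\Omega_0,\Omega_1$ of them. Let $\T=\mathbb{R}/2\pi\mathbb{Z}$ and $\Pi_\delta=\{\sigma\in\C/2\pi\mathbb{Z}:|\Im\sigma|<\delta\}$, and let $\langle\cdot\rangle$ be the mean over $\T$. By $Y_\delta$ we denote the real functions $\eta=\sum\hat\eta_ke^{ik\theta}$ with $\norm{\eta}_\delta:=\sum|\hat\eta_k|e^{\delta|k|}<\infty$.

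\begin{definition}
A chart of width $\delta$ is an injective holomorphic map $Z:\Pi_\delta\to\Omega$ whose restriction to $\T$ is positively oriented. A motion of width $\delta$ is a family of such charts $Z_t$, of class $C^1$ in $(\sigma,t)$. It is admissible if, for all $t$, the point $x_0$ lies in the bounded component of $\C\setminus Z_t(\Pi_\delta)$ and $x_1$ lies in the unbounded one. We set
\[
\dist_\delta(\Gamma,Z)=\inf\Bigl\{\sup_{\Pi_\delta}|W-Z|:\ W\text{ holomorphic on }\Pi_\delta,\ W(\T)=\Gamma\Bigr\}.
\]
\end{definition}

\begin{definition}
A schedule consists of finitely many wells $y_j\in\Omega_0\cup\Omega_1$ and piecewise continuous real rates with $\sum_jq_j=0$. A solution is a continuous family of fronts which, locally on each closed interval of continuity of the rates, is parametrised by a motion and satisfies \eqref{model}.
\end{definition}
Uniqueness always refers to this class. A schedule can be compressed into any shorter time interval by multiplying its rates by a constant.

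\paragraph{Complex form.}
The Schwarz function $S$ of a front is the function holomorphic near $\Gamma$ with $S(z)=\bar z$ on $\Gamma$. The reflection $z^*=\overline{S(z)}$ is an involution, and $Z(\sigma)^*=Z(\bar\sigma)$ in any chart. For $h$ holomorphic near $\Gamma$ we put
\[
h^\sharp(z)=\overline{h(z^*)}\,S'(z),\qquad\text{so that}\quad h^\sharp\dd z=\overline{h\dd z}\ \text{ on }\Gamma .
\]
We also write $h=h^{\rm i}+h^{\rm e}$ for the Cauchy decomposition, where $h^{\rm i}$ is holomorphic inside $\Gamma$, and $h^{\rm e}$ is holomorphic outside and vanishes at infinity.

Let $F=\bar\bu$ in the water and $G=\bar\bu$ in the oil. On $\Gamma$, the real and imaginary parts of $\bar\bu\dd z$ are the tangential and normal velocities times arclength. The jump conditions are thus $a\Re(F\dd z)=b\Re(G\dd z)$ and $\Im(F\dd z)=\Im(G\dd z)$. This pair is equivalent to either one of the identities
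\begin{equation}\label{trans}
F=2bG+AF^\sharp,\qquad G=2aF-AG^\sharp .
\end{equation}
Differentiating $\bar z=S(z,t)$ along the moving front gives $\partial_tS\dd z=2iV|\mathrm{d}z|$. Given \eqref{trans}, the kinematic condition therefore reads
\begin{equation}\label{kin}
\partial_tS=F-F^\sharp=2aF-2bG^\sharp,\quad\text{that is,}\quad \partial_tS+2b\,\overline{G(z^*)}\,S'=2aF .
\end{equation}

For $h$ holomorphic near $\partial\Omega$, let $\cN h=2\partial_z\psi$, where $\psi$ is harmonic in $\Omega$ and $\bar h+\nabla\psi$ has constant normal component on $\partial\Omega$. The operator $\cN$ is real-linear, and bounded from $C(\partial\Omega)$ to $C(K)$ for compact $K\subset\Omega$. We also allow $\Omega=\C$, with $\cN=0$.

\begin{definition}
A forcing is a pair $Q=(Q_-,Q_+)$, with $Q_+$ holomorphic on and inside $\Gamma$, and $Q_-=q/(2\pi z)+O(z^{-2})$ holomorphic on and outside $\Gamma$, where the net rate $q$ is real. A flow with forcing $Q$ is a pair of functions holomorphic near $\Gamma$ that satisfies \eqref{trans} and has the form
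\begin{equation}\label{flow}
F=Q_-+f,\qquad G=Q_++g+\cN g,\qquad f=f^{\rm i},\quad g=g^{\rm e}.
\end{equation}
\end{definition}
The jump conditions give $\oint_\Gamma G\dd z=\oint_\Gamma F\dd z=iq$. Hence $g=q/(2\pi z)+O(z^{-2})$, and there is no circulation around $\Gamma$. Problem \eqref{model} is therefore \eqref{kin} with the forcing
\begin{equation}\label{wells}
Q_-=\sum_{y_j\in D}\frac{q_j}{2\pi(z-y_j)},\qquad Q_+=\sum_{y_j\notin D}q_j(1+\cN)\frac1{2\pi(z-y_j)} .
\end{equation}
A flow with $Q=0$ is a Darcy flow without sources, and integration by parts gives $\int\mu|\bu|^2=0$. So each forcing has at most one flow.

\section{An ordinary differential equation for the front}\label{sec:ode}
Along the characteristics of \eqref{kin}, a point $z$ in the water and its reflection $z^*$ in the oil obey
\begin{equation}\label{char}
\dot z=2b\,\overline{G(z^*)},\qquad \dot z^*=2a\,\overline{F(z)} .
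\end{equation}
Each moves with a multiple of the fluid velocity at the other. No evaluation on the front is involved, so no derivative is lost.

\paragraph{Collars.}
We work in the real Banach space $\cB=C^1(\T;\C^2)$ of pairs of loops $\gamma=(\gamma_-,\gamma_+)$. If these are nested Jordan curves, $\cA(\gamma)$ is the open annulus between them.

\begin{definition}
A collar of $\Gamma$ is a pair of regular, real-analytic, positively oriented Jordan loops in $\Omega$, with $\gamma_-$ inside $\Gamma$ and $\Gamma$ inside $\gamma_+$, such that $S$ is holomorphic near $\overline{\cA(\gamma)}$ and $\gamma_\mp^*=\gamma_\pm$.
\end{definition}
For example, $\gamma_\pm=Z(\cdot\mp id)$ is a collar if $Z$ is a chart of width greater than $d$. By the argument principle, reflection exchanges the two halves of the annulus of a collar, and $S'\ne0$ on its closure. The function
\[
E_\gamma(y)=\frac1{2\pi i}\int_\T\Bigl(\frac{\bar\gamma_-\dd\gamma_+}{\gamma_+-y}-\frac{\bar\gamma_+\dd\gamma_-}{\gamma_--y}\Bigr)
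\]
equals $S$ in $\cA(\gamma)$ and vanishes off $\overline{\cA(\gamma)}$. The converse holds locally.

\begin{lemma}\label{lem:front}
Let $\gamma^0$ be a collar, let $Z$ be a chart of its front with $Z(\Pi_d)\subset\cA(\gamma^0)$, and let $0<d'<d$. Near $\gamma^0$ in $\cB$ there is a real-analytic map $\gamma\mapsto\eta_\gamma\in Y_{d'}$, with $\eta_{\gamma^0}=0$, having the following property. If the loops $\gamma$ are real-analytic and $E_\gamma=0$ off $\overline{\cA(\gamma)}$, then $\gamma$ is a collar of the front $\theta\mapsto Z(\theta-i\eta_\gamma(\theta))$.
\end{lemma}
\begin{proof}
Fix $d''\in(d',d)$, put $\bar Z(\sigma)=\overline{Z(\bar\sigma)}$, and consider for $\sigma\in\Pi_{d''}$ the equation
\begin{equation}\label{graph}
E_\gamma(Z(\sigma-i\eta))=\bar Z(\sigma+i\eta).
\end{equation}
At $\gamma^0$ the left-hand side is $\bar Z(\sigma-i\eta)$, so $\eta=0$ is a simple root. The implicit function theorem gives a unique small root $\eta(\sigma)$, bounded and holomorphic in $\sigma$, and real-analytic in $\gamma$. Let $\eta_\gamma$ be its real part on $\T$.

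Suppose that $\gamma$ is as in the statement. By the Plemelj formula, $E_\gamma$ takes the values $\bar\gamma_\pm$ at $\gamma_\mp$ from within the annulus. These values are analytic, so $E_\gamma$ extends across the loops. By the argument principle, $R=\overline{E_\gamma}$ maps $\cA(\gamma)$ onto itself. The map $R\circ R$ is holomorphic and is the identity on the boundary, so $R$ is an involution. For real $\sigma$, equation \eqref{graph} reads $R(Z(\sigma-i\eta))=Z(\sigma-i\bar\eta)$. Applying $R$ shows that $\bar\eta$ is also a root. Hence $\eta$ is real, the stated curve is fixed by $R$, and $E_\gamma$ is its Schwarz function.
\end{proof}

\paragraph{The vector field.}
A forcing is \emph{regular} for $\gamma$ if $Q_-$ is holomorphic on and outside $\gamma_-$, and $Q_+$ is holomorphic on and inside $\gamma_+$. Forcings are measured in the supremum norm on neighbourhoods of these two sets. The neighbourhoods are fixed locally in $\gamma$ and in time.

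\begin{lemma}\label{lem:field}
Near each collar there is a real-analytic family $X(\gamma)$ of bounded real-linear operators from regular forcings to $\cB$ such that, whenever $\gamma$ is a collar, the flow with forcing $Q$ exists and
\begin{equation}\label{X}
X(\gamma)Q=\bigl(2b\,\overline{G(\gamma_+)},\ 2a\,\overline{F(\gamma_-)}\bigr).
\end{equation}
The family also depends analytically on the operator $\cN$.
\end{lemma}
\begin{proof}
Let $D$ be the interior of the front of the given collar. For nearby $\gamma$ we seek bounded holomorphic functions $f$ on $D$ and $g$ on $\C\setminus\overline D$, with $g(\infty)=0$, such that, with $F,G$ as in \eqref{flow},
\begin{equation}\label{fred}
\begin{aligned}
g(y)&=2aQ_-(y)+\frac A{2\pi i}\int_\T\frac{\overline{G(\gamma_+)\dd\gamma_+}}{\gamma_--y},\\
f(y)&=2b(Q_++\cN g)(y)+\frac A{2\pi i}\int_\T\frac{\overline{F(\gamma_-)\dd\gamma_-}}{\gamma_+-y}.
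\end{aligned}
\end{equation}
The kernels are not singular, and the unknowns enter on the right only through their values on compact subsets of their domains. By Montel's theorem the system is a compact perturbation of the identity. By Cauchy's estimates it depends real-analytically on $(\gamma,\cN)$ in operator norm. The formulas continue $g$ to the exterior of $\gamma_-$ and $f$ to the interior of $\gamma_+$, so the choice of $D$ is immaterial.

Let $\gamma$ be a collar. Moving the contours onto its front shows that \eqref{fred} consists of the exterior part of the second identity in \eqref{trans} and the interior part of the first. Given a solution, put
\[
\tilde F=(G+AG^\sharp)/(2a),\qquad \tilde G=(F-AF^\sharp)/(2b).
\]
Both $(\tilde F,G)$ and $(F,\tilde G)$ satisfy \eqref{trans}, and \eqref{fred} says that $\tilde F^{\rm e}=F^{\rm e}$ and $\tilde G^{\rm i}=G^{\rm i}$. Their difference is a flow in the whole plane with zero forcing, so it vanishes. Thus $(F,G)$ is a flow with forcing $Q$.

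In particular the homogeneous system has only the zero solution. By the Fredholm alternative, \eqref{fred} is invertible at the given collar, and hence nearby. We define $X$ by \eqref{X}.
\end{proof}

Let $\cU\subset\cB$ be the union of the neighbourhoods of collars on which both lemmas apply.

\begin{theorem}\label{thm:ode}
Let $\gamma:[0,T]\to\cU$ solve
\begin{equation}\label{ode}
\dot\gamma=X(\gamma)Q(t),
\end{equation}
where $Q(t)$ is piecewise continuous and regular for $\gamma(t)$. If $\gamma(0)$ is a collar, then so is every $\gamma(t)$. Their fronts form the unique solution of \eqref{kin} with this forcing and this initial front.
\end{theorem}
\begin{proof}
We first show that, at any collar, $X(\gamma)Q$ is the velocity of a curve of collars. The identities \eqref{trans} extend $F$ and $G$ to a neighbourhood of $\overline{\cA(\gamma)}$. Put $w=F-F^\sharp$, so that $w^\sharp=-w$, and let $\Phi_h=\mathrm{id}-hw/(2S')$ for small real $h$. Since $\overline{S'(z^*)}S'(z)=1$, the Schwarz function $S_h$ of $\Phi_h(\Gamma)$ satisfies
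\[
S_h(\Phi_h(z))=\overline{\Phi_h(z^*)}=S(z)+\tfrac h2w(z).
\]
It is holomorphic on a fixed neighbourhood of $\overline{\cA(\gamma)}$, and $\partial_hS_h=w$ at $h=0$. The loops
\[
\gamma_-^h=\gamma_-+2bh\,\overline{G(\gamma_+)},\qquad\gamma_+^h=\overline{S_h(\gamma_-^h)}
\]
form a collar of $\Phi_h(\Gamma)$. At $h=0$ we have $\partial_h\bar\gamma^h_+=(w+2bG^\sharp)(\gamma_-)=2aF(\gamma_-)$, as required.

Now let $\gamma(t_0)$ be a collar, and assume first that $Q$ is constant in time. For $y$ off its closed annulus, $e(\gamma)=E_\gamma(y)$ is real-analytic near $\gamma(t_0)$ and vanishes on collars. By the previous step and induction, all iterated derivatives of $e$ along the field $XQ$ vanish on collars. As $\gamma(t)$ is analytic in $t$, we obtain $e(\gamma(t))=0$ near $t_0$. Taking $y$ in a small disc on each side of the annulus gives $E_{\gamma(t)}=0$ off the closed annulus.

The loops remain real-analytic, because each point $(\gamma_-(\theta),\bar\gamma_+(\theta))$ is carried by the same holomorphic vector field in $\C^2$. Lemma~\ref{lem:front} then shows that $\gamma(t)$ is a collar. For variable $Q$ we approximate by step functions and pass to the limit in the condition $E_\gamma=0$. This condition is also closed in $t$, so $\gamma(t)$ is a collar on all of $[0,T]$.

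By Lemma~\ref{lem:front} the fronts are locally parametrised by motions. Their Schwarz functions are $E_{\gamma(t)}$, and the first step gives $\partial_tE_{\gamma(t)}=w$, which is \eqref{kin}.

Finally, let two solutions agree at some time, and choose a thin collar of their common front. For each solution, move the inner loop by the first equation in \eqref{char}. The field in that equation is continuous in time by Lemma~\ref{lem:field}. By \eqref{kin}, the reflected loop obeys the second equation. We obtain two solutions of \eqref{ode} with the same datum, so they coincide locally, and so do the fronts.
\end{proof}

\section{Tracking of a prescribed motion}\label{sec:track}
In \eqref{ode}, ill-posedness appears as the collapse of the collar onto the front. We look for reference floods in which the collar keeps its width.

\paragraph{Balanced motions.}
We call a motion \emph{balanced} if $\Im\langle\partial_tZ/Z'\rangle=0$ for all $t$, where $Z'=\partial_\sigma Z$.

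\begin{lemma}\label{lem:ref}
Let $Z_t$ be a balanced motion of width $\delta$, and let $0<d<\delta$. There is a continuous forcing $Q(t)$, with both components holomorphic throughout $Z_t(\Pi_\delta)$, for which \eqref{ode} has a solution $\gamma_\pm(t)=Z_t(\vartheta_t\mp id)$. Here $\vartheta_t$ are analytic diffeomorphisms of $\T$ and $\vartheta_0=\mathrm{id}$.
\end{lemma}
\begin{proof}
Write $\partial_tZ/Z'=m_1+im_2$, with $m_1,m_2$ holomorphic in $\Pi_\delta$ and real on $\T$. By assumption $\langle m_2\rangle=0$. Define
\[
\chi(\sigma)=\chi_0+iA\sum_{k\ne0}\coth(kd)\,\hat m_{2,k}e^{ik\sigma},
\]
where the real constant $\chi_0$ is fixed by $\langle(m_1+\chi)|Z'|^2\rangle=0$. Then $\chi$ is holomorphic in $\Pi_\delta$ and real on $\T$. Moreover,
\begin{equation}\label{real}
(\chi+iAm_2)(\theta+id)=\chi_0+iA\sum_{k\ne0}\frac{\hat m_{2,k}}{\sinh(kd)}e^{ik\theta}\quad\text{is real.}
\end{equation}
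We prescribe the velocities on the two sides of the front as
\[
\bu_w=Z'\Bigl(\frac{m_1+\chi}{2a}+im_2\Bigr),\qquad\bu_o=Z'\Bigl(\frac{m_1+\chi}{2b}+im_2\Bigr),
\]
and set $F(Z(\sigma))=\overline{\bu_w(\bar\sigma)}$ and $G(Z(\sigma))=\overline{\bu_o(\bar\sigma)}$. Both normal components equal that of $\partial_tZ$, and the tangential components are in the ratio $b:a$. Hence \eqref{trans} and \eqref{kin} hold. The choice of $\chi_0$ makes $\oint F\dd z$ imaginary, so $(F,G)$ is the flow with forcing
\[
Q_-=F^{\rm e},\qquad Q_+=G^{\rm i}-\cN G^{\rm e}.
\]
At $z=Z_t(\sigma)$ the characteristic velocity is
\[
2b\,\overline{G(z^*)}=2b\,\bu_o(\sigma)=\partial_tZ+Z'(\chi+iAm_2).
\]
Characteristics therefore obey $\dot\sigma=\chi+iAm_2$, and by \eqref{real} they preserve the line $\Im\sigma=d$. Their reflections obey the second equation in \eqref{char}.
\end{proof}

An expanding circle is not balanced. However, an arbitrarily small travelling wave removes any imbalance.

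\begin{lemma}\label{lem:wave}
An admissible motion of width $\delta$ is the uniform limit on $\Pi_{3\delta/4}\times[0,T]$ of balanced admissible motions of width $3\delta/4$ with the same initial chart.
\end{lemma}
\begin{proof}
After a small change of time we may assume that $Z_t=Z_0$ on some interval $[0,t_1]$. Take a small $\beta_1\ne0$ with $\beta_1^2$ imaginary. Let $\beta(t)$ be smooth, with $\beta(0)=0$, $|\beta|\le|\beta_1|$, and $\beta=\beta_1$ for $t\ge t_1$. For a real $C^1$ phase $\alpha(t)$, put
\[
\tilde Z_t(\sigma)=Z_t\bigl(\sigma+\beta\sin(\sigma-\alpha)\bigr).
\]
For small $\beta_1$ this is an admissible motion of width $3\delta/4$, close to $Z_t$ uniformly in $\alpha$. With $m=\partial_tZ/Z'$,
\[
\frac{\partial_t\tilde Z}{\tilde Z'}=\frac{m(\sigma+\beta\sin(\sigma-\alpha),t)+\dot\beta\sin(\sigma-\alpha)-\dot\alpha\beta\cos(\sigma-\alpha)}{1+\beta\cos(\sigma-\alpha)} .
\]
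Call the mean of the first term $M(\alpha,t)$. It vanishes for $t\le t_1$. The second term has mean zero, being odd in $\sigma-\alpha$. The third has mean $\dot\alpha\,((1-\beta^2)^{-1/2}-1)$. We take $\alpha=0$ on $[0,t_1]$ and afterwards solve
\[
\dot\alpha\,\Im(1-\beta_1^2)^{-1/2}=-\Im M(\alpha,t).
\]
The coefficient on the left is nonzero. The right-hand side is continuous, and smooth and periodic in $\alpha$, so the solution exists up to time $T$.
\end{proof}

\paragraph{Approximation by wells.}
The reference forcing has singularities close to the front. We now move them into the well regions.

\begin{lemma}\label{lem:runge}
Let $K_-$ be the closed exterior of a Jordan curve enclosing $x_0$, and let $K_+\subset\Omega\setminus\{x_1\}$ be a closed Jordan domain. A forcing with $Q_\pm$ holomorphic near $K_\pm$ can be approximated uniformly on these sets by forcings \eqref{wells} with the same net rate and with $\sum q_j=0$. The water wells can be taken arbitrarily near $x_0$, and the oil wells arbitrarily near $x_1$.
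\end{lemma}
\begin{proof}
After subtracting a well of rate $q$ at $x_0$ and one of rate $-q$ at $x_1$, we may assume that $q=0$. By Runge's theorem, $(z-x_0)^2Q_-$ is a uniform limit on $K_-$ of polynomials in $1/(z-x_0)$. Every complex multiple of $(z-x_0)^{-n-1}$, $n\ge1$, is a real combination of $n$th partial derivatives of $1/(z-y)$ with respect to $y$, at $y=x_0$. Replacing derivatives by difference quotients gives real rates of sum zero.

For $Q_+$, let $N$ be the symmetric Neumann function, with $\Delta_zN=\delta_y$ and constant normal derivative. A well of unit rate at $y$ contributes $2\partial_zN(z,y)$. Let $\varrho$ be a complex measure on $K_+$ such that $h\mapsto\Re\int h\dd\varrho$ annihilates all combinations of wells near $x_1$ with total rate zero. Then
\[
\Psi(y)=\Re\int2\partial_zN(z,y)\dd\varrho(z)
\]
equals a constant $\Psi_0$ near $x_1$. Being harmonic, it equals $\Psi_0$ on the connected set $\Omega\setminus K_+$. If $\psi\in C_c^\infty(\Omega)$ agrees near $K_+$ with the real part of a polynomial $P(z)$, then
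\[
0=\int_\Omega(\Psi-\Psi_0)\Delta\psi=\Re\int2\partial_z\psi\dd\varrho=\Re\int P'\dd\varrho .
\]
By Runge's theorem the functional annihilates $Q_+$. The Hahn--Banach theorem concludes the proof.
\end{proof}

\begin{theorem}\label{thm:track}
Let $\mu_w,\mu_o>0$, and let $Z_t$, $0\le t\le T$, be an admissible motion of width $\delta$. For every $\varepsilon>0$ there are a piecewise constant schedule and $\rho>0$ with the following property. Each initial front with $\dist_\delta(\Gamma(0),Z_0)<\rho$ gives a unique solution of \eqref{model} on $[0,T]$. It meets no well, and
\[
\dist_{\delta/4}(\Gamma(t),Z_t)<\varepsilon,\qquad0\le t\le T .
\]
\end{theorem}
\begin{proof}
Take a balanced motion $\tilde Z_t$ within $\varepsilon/2$ of $Z_t$, by Lemma~\ref{lem:wave}. Lemma~\ref{lem:ref} with $d=\delta/2$ gives a forcing $Q^0(t)$ and a solution $\gamma^0(t)$ of \eqref{ode}, whose trajectory is a compact subset of $\cU$. We shrink $\Omega_0,\Omega_1$ to discs that avoid all the sets $\tilde Z_t(\overline\Pi_{5\delta/8})$.

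Divide $[0,T]$ into finitely many intervals on each of which one pair $K_\pm$ can be used to measure forcings near $\gamma^0$. On each interval, approximate $Q^0$ uniformly by a step function, and approximate each of its values by Lemma~\ref{lem:runge}. This gives a schedule whose forcing $Q$ is within an arbitrarily small $\varepsilon_1$ of $Q^0$.

If $W$ parametrises $\Gamma(0)$ and $|W-Z_0|<\rho$ on $\Pi_\delta$, then for small $\rho$ the loops $W(\cdot\mp id)$ form a collar within $C\rho$ of $\gamma^0(0)$. The operator $X$ is bounded and Lipschitz in a tube around $\gamma^0$. For small $\rho$ and $\varepsilon_1$, Gronwall's lemma shows that \eqref{ode} has a solution on $[0,T]$ with
\[
\norm{\gamma(t)-\gamma^0(t)}_\cB\le C(\rho+\varepsilon_1),
\]
where $C$ depends only on the reference flood. Theorem~\ref{thm:ode} gives the solution of \eqref{model}. By Lemma~\ref{lem:front}, whose constants are uniform in $t$ by compactness, its front is parametrised by $\tilde Z_t(\sigma-i\eta(\sigma,t))$ with $\norm{\eta(t)}_{\delta/4}\le C(\rho+\varepsilon_1)$. It remains to take $\rho$ and $\varepsilon_1$ small.
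\end{proof}

\paragraph{Complete sweep.}
Any two fronts separating $x_0$ from $x_1$, with $x_0$ inside, can be joined through a small circle.

\begin{lemma}\label{lem:retract}
Let $Z$ be a chart whose front has $x_0$ inside and $x_1$ outside. There is $\delta_1>0$ such that, for every small $r>0$, an admissible motion of width $\delta_1$ leads from $Z$ to $x_0+re^{i\sigma}$.
\end{lemma}
\begin{proof}
Let $\varphi$ map the unit disc conformally onto the interior of the front, with $\varphi(0)=x_0$ and $\varphi'(0)>0$. It extends injectively to a larger disc, with image in $\Omega\setminus\{x_1\}$. We have $Z=\varphi(e^{i\vartheta})$ for an analytic diffeomorphism $\vartheta$ of $\T$.

First deform $\vartheta$ linearly to the identity. Then use $\varphi(se^{i\sigma})$, with $s$ decreasing from $1$ to $s_0=r/\varphi'(0)$. Finally use $x_0+s_0(\varphi(se^{i\sigma})-x_0)/s$, with $s$ decreasing from $s_0$ to $0$. All these maps are injective on a strip independent of $r$. Slowing down at the junctions makes the family $C^1$.
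\end{proof}

\begin{corollary}\label{cor:sweep}
Let $\mu_w,\mu_o,T,\varepsilon>0$, and let the initial front be analytic, with $x_0$ inside and $x_1$ outside. There is a schedule for which the solution exists on $[0,T]$, meets no well, and satisfies $|\Omega\setminus D(T)|<\varepsilon$.
\end{corollary}
\begin{proof}
Remove from $\Omega$ a smooth slit joining $x_1$ to $\partial\Omega$ and avoiding $x_0$. Let $\varphi$ be a Riemann map onto the slit domain with $\varphi(0)=x_0$. For $s<1$ close to $1$, the front $\varphi(se^{i\theta})$ leaves outside an area less than $\varepsilon/2$. Join the initial front to it by two applications of Lemma~\ref{lem:retract}, and apply Theorem~\ref{thm:track}.
\end{proof}

\section{Stability estimates for the radial flood}\label{sec:radial}
In Theorem~\ref{thm:track} the tolerance $\rho$ shrinks with $\varepsilon$. We now construct floods whose collars widen and whose perturbations decay. In this section $\Omega=\C$. For $\nu\in\{0,1\}$ we consider, in a time variable $\tau$,
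\begin{equation}\label{scaled}
\dot\gamma=X(\gamma)Q-\nu\gamma,\qquad\partial_\tau S+\nu(S-zS')=2aF-2bG^\sharp .
\end{equation}
For $\nu=0$ these are \eqref{ode} and \eqref{kin}. For $\nu=1$ they are the same equations written for the front $\Gamma(t)/\sqrt t$, with $t=e^{2\tau}$ and physical forcing $Q(z/\sqrt t,\tau)/(2\sqrt t)$. Theorem~\ref{thm:ode} applies in both cases.

\paragraph{Moving circles.}
The linearisation about the following family can be solved exactly.

\begin{lemma}\label{lem:circle}
Let $P(\tau),U(\tau)$ be continuous, let $\dot z_0+\nu z_0=2aP+2b\bar U$, and put $\zeta=z-z_0$ and
\[
c(\zeta,\tau)=-2aP+A\nu\zeta+2b(2a\bar P+AU)\zeta^2 .
\]
The circles $|\zeta|=1$ solve \eqref{scaled} with forcing $(\nu/\zeta+P/\zeta^2,\,U)$, and the inner loops of their collars obey $\dot\zeta=c$. Let $s$ be the first variation of $S$ along a smooth family of such solutions of the collar equation, with arbitrary nearby initial collars and the same forcing. If $h(\zeta,\tau)$ is holomorphic on $|\zeta|\le1$ and $\partial_\tau h+c\,\partial_\zeta h=0$, then
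\begin{equation}\label{moment}
e^{2\nu\tau}\oint_{|\zeta|=1}h\,s\dd\zeta\quad\text{is constant.}
\end{equation}
\end{lemma}
\begin{proof}
Here $S=\bar z_0+1/\zeta$ and $(\zeta^n)^\sharp=-\zeta^{-n-2}$. Substitution in \eqref{trans} shows that the flow is
\[
F=2bU-A\bar P+\frac\nu\zeta+\frac P{\zeta^2},\qquad G=U+\frac\nu\zeta+\frac{2aP+A\bar U}{\zeta^2}.
\]
With $v=2aP+2b\bar U$, both sides of the second equation in \eqref{scaled} equal $\bar v+2\nu/\zeta+v/\zeta^2$. The characteristic velocity relative to the centre is $2b\,\overline{G(z^*)}-\nu z-\dot z_0=c$.

Let $f_1,g_1$ be the variations of $f,g$. The variation of $G^\sharp$ is $(\overline{G(z^*)}\,s)'+g_1^\sharp$. In the variable $\zeta$, the linearised equation is therefore
\[
\partial_\tau s+2\nu s+\partial_\zeta(cs)=2af_1-2bg_1^\sharp .
\]
The residue of $g$ is fixed by the forcing, so $g_1=O(\zeta^{-2})$ at infinity. Hence $g_1^\sharp=-\zeta^{-2}\,\overline{g_1(1/\bar\zeta)}$ is holomorphic in the unit disc, as is $f_1$. Multiplying by $h$ and integrating gives \eqref{moment}.
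\end{proof}

For $P=U=0$ and $\nu=1$ we recover the classical growth $t^{(kA-2)/2}$ of the relative amplitude of mode $k$. We choose instead
\begin{equation}\label{rot}
P=\sqrt\omega\,e^{i\omega\tau},\qquad U=i\lambda\sqrt\omega\,e^{-i\omega\tau},\qquad Q^\omega=\Bigl(\frac\nu z+\frac P{z^2},\ U\Bigr),
\end{equation}
with $\lambda$ real and $\omega$ large. The singularity of $Q^\omega$ is fixed at the origin.

\paragraph{The period map.}
We write fronts as $\theta\mapsto e^{i\theta+\eta(\theta)}$. The area obeys $\frac{\mathrm{d}}{\mathrm{d}\tau}|D|=2\nu(\pi-|D|)$, so fronts of area $\pi$ keep that area. They are parametrised by the mean-free part $\xi$ of $\eta$, through $\eta=\xi-\frac12\log\langle e^{2\xi}\rangle$.

\begin{lemma}\label{lem:period}
Suppose that $\Lambda:=A(8ab\lambda-\nu)>0$, and let $0<\Lambda'<\Lambda+2\nu$ and $\delta>0$. There are $L_0,C>0$ such that the following holds for every small $\rho$, all $\omega\ge\omega_0(\rho)$ and all $L\in[L_0,L_0+1]$. Under the forcing $Q^\omega$, fronts of area $\pi$ with $\norm{\xi(0)}_\delta\le\rho$ give solutions on $[0,L]$. The map $\cP:\xi(0)\mapsto\xi(L)$ takes values in $Y_\delta$, and on this ball
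\[
\norm{D\cP}\le e^{-\Lambda'L}\le\tfrac14,\qquad\norm{\cP(0)}_\delta\le C\omega^{-1/2}\le\rho/4 .
\]
For $\tau\le L$, the map $\xi(0)\mapsto\eta(\tau)\in Y_{\delta/4}$ is $C$-Lipschitz, and its value at $0$ has norm at most $C\omega^{-1/2}$.
\end{lemma}
\begin{proof}
Choose $L_0$ with $\Lambda L_0\ge\delta$ and $e^{-\Lambda'L_0}\le1/4$. All times below lie in $[0,L_0+1]$.

\emph{Averaging.} Consider, in a Banach space, an equation
\begin{equation}\label{fast}
\dot\gamma=\sqrt\omega\,B_1(\gamma,\omega\tau)+B_0(\gamma,\omega\tau)+O(\omega^{-1/2}).
\end{equation}
Here the $B_j$ are smooth and $2\pi$-periodic in the second variable, $\langle B_1\rangle=0$, and the remainder is measured in $C^1$ with respect to $\gamma$. Let $H_1$ be the mean-free primitive of $B_1$, let $\bar B=\langle B_0+DB_1H_1\rangle$, and let $H_2$ be a primitive of $B_0+DB_1H_1-\bar B$. By Taylor's formula, the substitution
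\[
\gamma=y+\omega^{-1/2}H_1(y,\omega\tau)+\omega^{-1}H_2(y,\omega\tau)
\]
gives $\dot y=\bar B(y)+O(\omega^{-1/2})$ in $C^1$, near any compact set. Near a compact trajectory of $\bar B$, the flow of \eqref{fast} therefore converges in $C^1$ to that of $\bar B$, with error $O(\omega^{-1/2})$.

The collar equation with forcing $Q^\omega$ has the form \eqref{fast}. So does the one with the moving forcing of Lemma~\ref{lem:circle}, if we take the periodic solution
\[
z_0=\frac{\sqrt\omega\,v_0e^{i\omega\tau}}{\nu+i\omega},\qquad v_0=2a-2ib\lambda .
\]
Indeed, away from the origin,
\[
\frac\nu{z-z_0}+\frac P{(z-z_0)^2}=\frac\nu z+\frac P{z^2}-\frac{2iv_0e^{2i\omega\tau}}{z^3}+O(\omega^{-1/2}).
\]
The additional term has mean zero, and $X(\gamma)$ is linear. The two equations thus have the same averaged field $\bar B$, and we can study it through the moving circles.

\emph{The averaged trajectory.} Averaging the scalar equation $\dot\zeta=c$ gives $\dot\zeta=\kappa\zeta$, where
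\[
\kappa=A\nu+8iab(2a+iA\lambda),\qquad\Re\kappa=-\Lambda .
\]
The flow $\phi_{\tau,\tau'}$ of $c$, from time $\tau$ to time $\tau'$, hence converges locally uniformly in $\C$ to multiplication by $e^{\kappa(\tau'-\tau)}$. Start from the inner loop $\zeta=e^{i\theta-\delta/2}$. The collars of the moving circles then converge in $\cB$ to
\[
\gamma_-^0(\tau)=e^{i\theta-\delta/2+\kappa\tau},\qquad\gamma_+^0(\tau)=1/\overline{\gamma^0_-(\tau)},
\]
which is therefore a trajectory of $\bar B$. Its annulus is the image of $\Pi_{\delta/2+\Lambda\tau}$ under $e^{i\sigma}$.

To $\xi$ we associate the collar obtained by evaluating $e^{i\sigma+\eta(\sigma)}$ at $\sigma=\theta\mp i\delta/2$. We apply the flow of $\bar B$ for a time $\tau$, and then the map of Lemma~\ref{lem:front} for the chart $e^{i\sigma}$. This gives maps from a small ball of $Y_\delta$ into $Y_{\delta/4}$, and into $Y_\delta$ when $\tau\ge L_0$. They vanish at $0$ and have uniformly bounded first and second derivatives. Let $\cP^0$ be the mean-free part of the map at time $L$. By Theorem~\ref{thm:ode}, the same construction with the flow of \eqref{scaled} gives the true solutions. The two families of maps differ by $O(\omega^{-1/2})$ in $C^1$.

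\emph{The derivative of $\cP^0$.} Perturb the moving circle by the initial collars just described, translated by $z_0(0)$. For $k\ge1$ and large $\omega$ we may take $h=(\phi_{\tau,L})^k$ in \eqref{moment}. This gives
\[
\oint\zeta^ks(L)\dd\zeta=e^{-2\nu L}\oint(\phi_{0,L})^k\,s(0)\dd\zeta .
\]
We let $\omega\to\infty$, using the $C^1$ convergence of the flows. Linearising \eqref{graph} at the unit circle shows that the variation of $\eta$ is $\zeta s/2$. Hence $D\cP^0(0)$ multiplies $\hat\xi_{-k}$ by $e^{(k\kappa-2\nu)L}$, and $\hat\xi_k$ by the conjugate factor. It follows that
\[
\norm{D\cP^0(0)}=e^{-(\Lambda+2\nu)L}<e^{-\Lambda'L}.
\]
The assertions follow by taking first $\rho$ small and then $\omega$ large.
\end{proof}

\begin{theorem}\label{thm:radial}
Let $\mu_w,\mu_o$ be positive and distinct, and choose $\lambda\in\mathbb{R}$ so that $\Lambda=A(8ab\lambda-1)>0$. Consider the Muskat problem in the whole plane for $t\ge1$, driven by
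\[
\bar\bu=\frac1{2z}+\frac{\sqrt{\omega t}\;t^{i\omega/2}}{2z^2}+O(1)\quad(z\to0),\qquad
\bar\bu\to\frac{i\lambda}2\sqrt{\frac\omega t}\;t^{-i\omega/2}\quad(z\to\infty).
\]
For every $\delta>0$ there are $\rho,C,\omega_0>0$ such that the following holds for $\omega\ge\omega_0$. Every initial front $|z|=e^{\eta_0(\theta)}$ of area $\pi$ with $\norm{\eta_0}_\delta\le\rho$ gives a unique global solution $|z|=\sqrt t\,e^{\eta(\theta,t)}$, and
\[
\norm{\eta(t)}_{\delta/4}\le C\bigl(t^{-(1+\Lambda)/2}\norm{\eta_0}_\delta+\omega^{-1/2}\bigr).
\]
Any two such solutions satisfy
\[
\norm{\eta(t)-\tilde\eta(t)}_{\delta/4}\le Ct^{-(1+\Lambda)/2}\norm{\eta_0-\tilde\eta_0}_\delta .
\]
\end{theorem}
\begin{proof}
In the rescaled variables this is \eqref{rot} with $\nu=1$. Apply Lemma~\ref{lem:period} with $\Lambda'=\Lambda+1$ and with $L$ a multiple of $2\pi/\omega$. Then $\cP$ maps the ball into itself and can be iterated. We obtain
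\[
\norm{\cP^n\xi-\cP^n\tilde\xi}_\delta\le e^{-\Lambda'nL}\norm{\xi-\tilde\xi}_\delta,\qquad\norm{\cP^n0}_\delta\le2C\omega^{-1/2}.
\]
The last assertion of the lemma covers the intermediate times, and $e^{-\Lambda'\tau}=t^{-(1+\Lambda)/2}$.
\end{proof}

In the adverse case the condition is $\lambda>(\mu_w+\mu_o)^2/(8\mu_w\mu_o)$. The net injection rate is constant, and the distance between two fronts in the original variables is $O(t^{-\Lambda/2})$, with $\Lambda$ as large as we wish.

\section{Construction of a schedule for an uncertain front}\label{sec:robust}
We return to a bounded reservoir. The point of the next theorem is that $\rho$ does not depend on $\varepsilon$.

\begin{theorem}\label{thm:robust}
Let $\mu_w,\mu_o$ be positive and distinct, and let $Z_t$, $0\le t\le T$, be an admissible motion of width $\delta$. There are $\rho,\delta'>0$ such that, for every $\varepsilon>0$ and $t_1\in(0,T)$, some schedule has the following property. Each initial front with $\dist_\delta(\Gamma(0),Z_0)<\rho$ that encloses the same area as $Z_0(\T)$ gives a unique solution of \eqref{model} on $[0,T]$. It meets no well, and
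\[
\dist_{\delta'}(\Gamma(t),Z_t)<\varepsilon,\qquad t_1\le t\le T .
\]
\end{theorem}
\begin{proof}
Before time $t_1$ we retract the fronts to a small circle, contract them there, and expand them again.

\emph{A contracting schedule.} Let $\delta_1\le\delta$ be given by Lemma~\ref{lem:retract} for $Z_0$, and let $\delta_2=\delta_1/16$. Apply Lemma~\ref{lem:period} with $\nu=0$, $\lambda=\operatorname{sign}A$ and width $\delta_2$. Take the radius $\rho_*\le1/2$ so small that $e^{i\sigma+\xi(\sigma)}$ is injective on $\Pi_{\delta_2/2}$ whenever $\norm{\xi}_{\delta_2}\le\rho_*$. Fix $\omega$, and a multiple $L$ of the period.

In the variable $(z-x_0)/r$ the wall is at a distance of order $1/r$, where $|g|\le Cr\sup|g|$. The operator $\cN$ in \eqref{fred} therefore has norm $O(r)$. By Lemma~\ref{lem:runge}, $Q^\omega$ is a uniform limit of forcings of periodic schedules with net rate zero. These preserve area exactly. By Lemma~\ref{lem:field}, for small $r$ and an accurate approximation, the vector field changes arbitrarily little in $C^1$ on the tube used in Lemma~\ref{lem:period}. The same is then true of $\cP$.

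Thus there is $r_0$ such that, for each $r\le r_0$, some periodic schedule has a period map with Lipschitz constant $1/2$ that sends the ball $\norm{\xi}_{\delta_2}\le\rho_*$ into itself. Its wells can be taken arbitrarily near $x_0$ and $x_1$.

\emph{Retraction.} Fix a small $r\le r_0/2$. All the fronts used below keep a positive distance from $x_0$ and $x_1$, determined by $r$ and the data. We shrink $\Omega_0,\Omega_1$ accordingly. Apply Theorem~\ref{thm:track} to the motion of Lemma~\ref{lem:retract}, and Lemma~\ref{lem:front} at its final time. We obtain $\rho>0$ and a schedule that takes every initial front in the statement to a front
\[
x_0+re^{i\theta+\eta(\theta)},\qquad\norm{\eta}_{\delta_2}\le\rho_* .
\]
All these fronts have received the same volume of water. They therefore enclose a common area $\pi r_1^2$, with $r/2\le r_1\le2r$. At the scale $r_1$ they lie in the ball of the previous step.

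\emph{Contraction.} Under repetition of the periodic schedule for $r_1$, they converge, uniformly and in $Y_{\delta_2}$, to its fixed point. That front has a chart $Z_*=x_0+r_1e^{i\sigma+\eta_*(\sigma)}$ of width $\delta_2/2$. Nothing so far depends on $\varepsilon$ or $t_1$.

\emph{Tracking.} Deform $Z_*$ to $x_0+re^{i\sigma}$ by linear interpolation of the exponent, reverse the retraction, and then follow $Z_t$. After a change of time, this is an admissible motion of width $\delta_2/2$ on $[t_1/2,T]$ that agrees with $Z_t$ for $t\ge t_1$. Theorem~\ref{thm:track} provides a schedule and a tolerance $\rho'$ for the accuracy $\varepsilon$, with $\delta'=\delta_2/8$. We repeat the contraction until all fronts satisfy $\dist_{\delta_2/2}(\Gamma,Z_*)<\rho'$, and compress the retraction and these repetitions into $[0,t_1/2]$.
\end{proof}

In particular, when $\mu_w\ne\mu_o$, the sweep of Corollary~\ref{cor:sweep} can be achieved by one schedule for all initial fronts of equal area in a fixed analytic neighbourhood.

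\paragraph{The excluded cases.}
Equality of areas is necessary, since two solutions with the same schedule receive the same volume of water. The assumptions on the viscosities are necessary too. Let $D,\tilde D$ be two solutions with the same schedule and with the same wells on each side of the front.

If $\mu_w=\mu_o$, the velocity does not depend on the front. The symmetric difference of $D$ and $\tilde D$ contains no well and is transported by an incompressible flow, so its area is constant.

If one viscosity is zero, the pressure is constant along the front. Let $O(t)$ be the region occupied by the viscous fluid. If that fluid is water, let $h$ be harmonic in $\Omega$. If it is oil, let $h$ be harmonic in $\Omega\setminus\{x_0\}$ with zero normal derivative on $\partial\Omega$. Green's formula gives Richardson's law \cite{richardson72},
\[
\frac{\mathrm{d}}{\mathrm{d}t}\int_{O(t)}h=\sum_{y_j\in O(t)}q_jh(y_j),
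\]
so $\int_Oh-\int_{\tilde O}h$ is constant. A nonconstant $h$ of this kind is nonconstant on the front. Hence there are arbitrarily close analytic fronts of equal area for which this difference is not zero.

In each case these fronts cannot be brought arbitrarily close to a common target. The conclusion of Theorem~\ref{thm:robust} therefore holds exactly when $\mu_w\mu_o(\mu_o-\mu_w)\ne0$, that is, when the damping coefficient $8abA$ of Lemma~\ref{lem:period} does not vanish.

\begin{thebibliography}{99}
\bibitem{asn16} L. Akinyemi, T.V. Savina and A.A. Nepomnyashchy, Exact solutions to a Muskat problem with line distributions of sinks and sources, arXiv:1602.06650.
\bibitem{arun20} R. Arun, S.T.M. Dawson, P.J. Schmid, A. Laskari and B.J. McKeon, Control of instability by injection rate oscillations in a radial Hele-Shaw cell, Phys. Rev. Fluids 5 (2020), 123902.
\bibitem{ccfg13} A. Castro, D. C\'ordoba, C. Fefferman and F. Gancedo, Breakdown of smoothness for the Muskat problem, Arch. Ration. Mech. Anal. 208 (2013), 805--909.
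\bibitem{crowdy06} D. Crowdy, Exact solutions to the unsteady two-phase Hele-Shaw problem, Quart. J. Mech. Appl. Math. 59 (2006), 475--485.
\bibitem{dias12} E.O. Dias, E. Alvarez-Lacalle, M.S. Carvalho and J.A. Miranda, Minimization of viscous fluid fingering: a variational scheme for optimal flow rates, Phys. Rev. Lett. 109 (2012), 144502.
\bibitem{fy06} M.H. Fyrozjaee and Y.C. Yortsos, Control of a displacement front in potential flow using flow-rate partition, SPE paper 99524 (2006).
\bibitem{gh10} O. Glass and T. Horsin, Approximate Lagrangian controllability for the 2-D Euler equation. Application to the control of the shape of vortex patches, J. Math. Pures Appl. 93 (2010), 61--90.
\bibitem{howison00} S.D. Howison, A note on the two-phase Hele-Shaw problem, J. Fluid Mech. 409 (2000), 243--249.
\bibitem{jansen11} J.D. Jansen, Adjoint-based optimization of multi-phase flow through porous media -- a review, Comput. Fluids 46 (2011), 40--51.
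\bibitem{krs} S. Kumar, R. Ruiz-Baier and R. Sandilya, Mixed and discontinuous finite volume element schemes for the optimal control of immiscible flow in porous media, arXiv:1710.08203.
\bibitem{liu26} Z. Liu, Influence of transverse oscillatory shear on the viscous fingering instability, arXiv:2611.17551.
\bibitem{lm26} P. Luna-Velasco and F. Mengual, Mixing zone dynamics for the Saffman--Taylor instability with viscosity jump, arXiv:2610.34504.
\bibitem{mes05} B. Meulenbroek, U. Ebert and L. Sch\"afer, Regularization of moving boundaries in a Laplacian field by a mixed Dirichlet--Neumann boundary condition: exact results, Phys. Rev. Lett. 95 (2005), 195004.
\bibitem{mmm19} L.C. Morrow, T.J. Moroney and S.W. McCue, Numerical investigation of controlling interfacial instabilities in non-standard Hele-Shaw configurations, arXiv:1901.00288.
\bibitem{richardson72} S. Richardson, Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel, J. Fluid Mech. 56 (1972), 609--618.
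\bibitem{st58} P.G. Saffman and G.I. Taylor, The penetration of a fluid into a porous medium or Hele-Shaw cell containing a more viscous liquid, Proc. Roy. Soc. London A 245 (1958), 312--329.
\bibitem{svm07} J.A. Sanders, F. Verhulst and J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, 2007.
\bibitem{sch04} M. Siegel, R.E. Caflisch and S. Howison, Global existence, singular solutions, and ill-posedness for the Muskat problem, Comm. Pure Appl. Math. 57 (2004), 1374--1411.
\bibitem{sy00} B. Sudaryanto and Y.C. Yortsos, Optimization of fluid front dynamics in porous media using rate control. I. Equal mobility fluids, Phys. Fluids 12 (2000), 1656--1670.
\bibitem{tanveer93} S. Tanveer, Evolution of Hele-Shaw interface for small surface tension, Phil. Trans. Roy. Soc. London A 343 (1993), 155--204.
\end{thebibliography}
\end{document}
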